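# Endogenous Lot Sizes in Merchant Energy Trading on a Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Energy can be optimally traded in whole lots on a network with one storage asset if the storage and transport capacities are multiples of a common lot size. This property of the capacities is usually assumed. We ask whether it arises when a merchant with a given, initially empty, storage space buys $d\ge2$ flow capacities at linear reservation rates. We consider monetized in-kind losses, nonnegative prices with bounded means, and contracts whose capacities lie between two fixed positive bounds. If cash flows are discounted, or if prices have bounded second moments and gluts recur, then for almost every vector of rates an optimal contract in this range has a lot size and is unchanged by small changes in the rates. The rates for which it requires more than $q$ lots have volume at most $A\exp(-\gamma q^{1/(d-1)})$, with positive constants $A$ and $\gamma$ that do not depend on the horizon. For every $d$, the exponent $1/(d-1)$ is attained on hub networks with an infinite discounted horizon and independent, identically distributed prices of full support. Without discounting or gluts, lot sizes can vanish as the horizon grows.

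## 1 Introduction

An energy merchant makes two kinds of decisions. It first contracts for storage and pipeline capacity, and then uses this capacity to trade across dates and markets. Methods for the second decision rely on an arithmetic property of the first. Secomandi (2010), for one market, and Nadarajah and Secomandi (2014), for a network, show that if all the capacities are multiples of a common *lot size* then it is optimal to hold whole lots in inventory. The effort required by the resulting algorithms grows with the number of lots that fit in storage.

Having a lot size is a fragile property. Almost no vector of real capacities has one, and rounding the capacities finely produces a fine lot size. Capacities, however, are chosen. We thus ask whether an *optimally chosen* contract has a lot size, and how fine it is. With continuously distributed prices and a long horizon, one might expect the optimal capacities to vary smoothly with their prices, and hence to be typically incommensurable.

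We show that the opposite occurs. We consider one initially empty storage asset with given space, monetized in-kind losses, and $d\ge2$ flow capacities bought at linear reservation rates. Our statements concern optimal contracts whose capacities lie between two fixed positive bounds. They require a moment bound on prices and either discounting or a recurrence condition on low prices.

In this setting, an optimal contract has a lot size for all rates outside a set of Hausdorff dimension at most $d-1$. The volume of the rates that lead to more than $q$ lots decays exponentially in $q^{1/(d-1)}$, uniformly in the horizon. This exponent is the best possible. On hub networks with an infinite discounted horizon and independent, identically distributed (i.i.d.) prices of full support, we identify exactly which contracts in a given range are chosen for a set of rates of positive volume, and we bound these volumes from both sides. We also show that the conclusion can fail with neither discounting nor recurrence.

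Work on storage sizing includes Harsha and Dahleh (2015), Cruise et al. (2014), and Girard (2026). These authors characterize or compute marginal values of capacity and optimal sizes. Chen et al. (2014) study the integrality of inventory policies when the data are integer. The result closest to ours is that of Forcier et al. (2024): Finite horizon linear stochastic programs with random costs have polyhedral value functions, with cells that do not depend on the cost distribution. In our setting this polyhedrality yields rational optimal contracts for each fixed horizon. It neither bounds their denominators uniformly in the horizon nor applies to an infinite horizon. To our knowledge, our horizon-free bound and its matching lower bound are new.

The locking of optimal solutions onto rational values is known in statistical physics as a complete devil's staircase (Bak and Bruinsma 1982). Hunt and Ott (1996) conjectured an analogous behavior in ergodic optimization. One step of our proof compares a truncation error with the gap between the best two candidate solutions. Bochi and Zhang (2016) use this idea in ergodic optimization, and it is related to the isolation arguments of Mulmuley et al. (1987) and Beier and Vöcking (2006). Our contribution is to show that merchant trading admits exponentially accurate approximations with only polynomially many candidate contracts, and to determine the resulting rate of decay.

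In §2 we describe natural gas capacity contracts. In §3 we formulate our model. In §4 we establish our main result. In §5 we use hub networks to examine its tightness. We conclude in §6. Proofs are in the Appendix.

## 2 A Specific Context: Natural Gas Capacity Contracts

A firm natural gas contract reserves receipt and delivery capacity at pipeline zones, or injection and withdrawal capacity at a storage facility. Its holder pays a periodic reservation charge on each unit of capacity, used or not. It also pays commodity charges and fuel on the gas that it moves. Storage and transport trades draw on the same receipt and delivery capacities, so these capacities must be sized together.

In the instances of Nadarajah and Secomandi (2014, §6.1), the storage space is 1 and the monthly capacities take the values 0.09, 0.15, 0.25, 0.45, and 0.75. The lot size is 0.01, which gives 101 inventory levels. Replacing 0.45 with 0.451 would give 1,001 levels. Those authors take the capacities as data. We let the merchant choose them in response to the reservation charges.

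## 3 Model and Lot Size

We formulate the contracting problem in §3.1 and describe the arithmetic of contracts in §3.2. Throughout, $\|\cdot\|$ is the maximum norm and vol is Lebesgue outer measure.

### 3.1 Model

We represent the commercial network as a connected directed graph with a storage node ST and an outside node O. There are $M$ markets, with spot price vector $s\in\mathbb R_+^M$.

- An arc leaving O is a purchase at some market $m$, with unit cash flow $-s^m$.
- An arc entering O is a sale at some market $m$, with unit cash flow $s^m$.
- Every other arc $e$ has unit cost $c_e+\kappa_es^{m(e)}$. Here $c_e\ge0$ is a marginal cost and $\kappa_e\ge0$ is an in-kind loss monetized at market $m(e)$.

Arcs $1,\dots,d$, with $d\ge2$, are *contracted*. A *contract* is the vector $C\in\mathbb R_+^d$ of their capacities. The other arcs have unlimited capacity. We assume that there are directed paths from O to ST and from ST to O, and that each such path and each directed cycle includes a contracted arc. Node capacities fit this form after splitting nodes, as in Nadarajah and Secomandi (2014, proof of Lemma 4.3).

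Let $r(a,s;C)$ be the largest cash flow of a feasible flow with net outflow $a$ at ST, $-a$ at O, and zero elsewhere. It equals $-\infty$ if no such flow exists. This function jointly optimizes the storage and transport trades given the net withdrawal $a$.

The storage space is normalized to 1 and the initial inventory is zero. The market state $F_i$ in stage $i$, for example an array of forward curves, is an exogenous Markov process that determines the spot price vector $s_i$. Conditional price expectations are finite, and $\sup_i\mathbb E\|s_i\|<\infty$. The contract is signed before $F_0$, which may be deterministic, is observed. With $N$ stages and discount factor $\delta\in(0,1]$, the value and continuation functions satisfy $V_N:=0$ and

$$V_i(y,F_i;C)=\max_{z\in[0,1]}\ r(y-z,s_i;C)+W_i(z,F_i;C),\tag{1}$$

$$W_i(z,F_i;C):=\delta\,\mathbb E[V_{i+1}(z,F_{i+1};C)\mid F_i].\tag{2}$$

Both are jointly concave in the inventory and the contract. Let $\Delta:=\sum_{i<N}\delta^i$. The value of a contract per period is $v(C):=\mathbb E[V_0(0,F_0;C)]/\Delta$. When $\delta<1$ we allow $N=\infty$ by taking limits. The function $v$ is concave and nondecreasing, and $v(0)=0$.

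Given the vector $\rho\in\mathbb R^d$ of reservation rates per period, the merchant solves

$$\max_{C\in\mathbb R_+^d}\ v(C)-\rho\cdot C.\tag{3}$$

We denote by $R(C)$ the set of rates for which $C$ is optimal. For a set $\mathcal C$ of contracts we let $R(\mathcal C):=\bigcup_{C\in\mathcal C}R(C)$. If all the entries of $C$ are positive, then $R(C)$ is the superdifferential of $v$ at $C$, which is nonempty, compact, and convex. Hence every such contract, commensurable or not, is optimal for some rates.

We fix an integer $L\ge2$ and study the optimal contracts that lie in $\mathcal K_L:=[1/L,L]^d$. This box is not a constraint in (3).

### 3.2 Lot Size

Let $q(C)$ be the smallest positive integer $q$ such that $qC$ is an integer vector, with $q(C):=\infty$ if there is none. The lot size of Nadarajah and Secomandi (2014) is $1/q(C)$, and their Proposition 4.4 leads to a grid of $q(C)+1$ inventory levels.

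We call $k\in\mathbb Z^d$ a *resonance* of $C$ if $k\cdot C\in\{0,1\}$. For example, a resonance can state that four full injections exactly fill storage, or that five full injections offset three full withdrawals. The *order* $h(C)$ is the smallest integer $h$ such that the resonances with $\|k\|\le h$ span $\mathbb R^d$. It is infinite if there is no such integer.

**Lemma 3.1.** *A contract $C\in\mathcal K_L$ has finite order if and only if $C=J/q$ for a positive integer $q$ and an integer vector $J$ whose entries have greatest common divisor 1. In this case $q(C)=q\le d!\,L\,h(C)^{d-1}$.*

Finite order is thus stronger than rationality. It means that the flow capacities have a greatest common lot size and that the storage space is a multiple of it.

## 4 Analysis

In §4.1 we approximate the function $v$. In §4.2 we use this approximation to characterize optimal contracts.

### 4.1 Value of a Contract

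Let $\mathcal A_h$ be the collection of hyperplanes $k\cdot C=b$ with $k\in\mathbb Z^d\setminus\{0\}$, $\|k\|\le h$, and $b\in\{0,1\}$. These hyperplanes divide $\mathbb R_+^d$ into closed cells. We say that a function is *$h$-simple* if it is affine on each of these cells. Lemma 4.1 is a quantitative version, for our model, of the polyhedrality found by Forcier et al. (2024).

**Lemma 4.1.** *If $N<\infty$, then $V_i(0,F_i;\cdot)$ is $2(N-i)$-simple for each $i$ and $F_i$.*

This description becomes finer as the horizon grows. To obtain one that does not depend on the horizon, we need distant stages to interact weakly. Let $\bar c(s)$ be the sum of the unit costs of all the arcs not incident to O, and define

$$\underline\pi(s):=\min_ms^m-\bar c(s),\qquad\bar\pi(s):=\max_ms^m+\bar c(s).$$

These quantities bound the marginal price of energy at ST. We call stage $i$ a *glut* if its prices are low relative to those expected in the next $L$ stages, in the sense that

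$$\bar\pi(s_i)<\mathbb E\Big[\min_{1\le l\le L}\delta^l\underline\pi(s_{i+l})\,\Big|\,F_i\Big].\tag{4}$$

This condition involves neither the contract nor the policy.

**Assumption 4.2.** *At least one of the following conditions holds.*

*(a) The discount factor satisfies $\delta<1$.*

*(b) It holds that $\sup_i\mathbb E\|s_i\|^2<\infty$. There are constants $A_0>0$ and $\theta_0\in(0,1)$ such that, for each $n$, each window of $n$ consecutive stages fails to include $L$ consecutive gluts with probability at most $A_0\theta_0^n$.*

Condition (b) allows $\delta=1$. This case matters because interest per trading period is typically small. Lemma 4.3 verifies this condition for two standard price models.

**Lemma 4.3.** *Suppose that $F_i=s_i$ and that a glut has positive probability. Assumption 4.2(b) holds if the price vectors are i.i.d. with finite second moments. It also holds if their logarithms follow a stable, stationary, first order Gaussian autoregression with nonsingular noise.*

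Below, constants may depend on the network and its costs, on $L$, and on the price moment bound. They may also depend on $\delta$ under Assumption 4.2(a), or on $A_0$ and $\theta_0$ under Assumption 4.2(b). They never depend on $N$.

**Lemma 4.4.** *Suppose Assumption 4.2 holds. There are constants $A_1>0$ and $\theta\in(0,1)$ such that, for each integer $h\ge1$, some $h$-simple function $v_h$ satisfies $|v-v_h|\le A_1\theta^h$ on $[1/L,L+1]^d$.*

### 4.2 Structure of Optimal Contracts

Lemma 4.4 suggests only that contracts of low order are nearly optimal. Proposition 4.5, our main result, states that for most rates they are exactly optimal.

**Proposition 4.5.** *Suppose Assumption 4.2 holds.*

*(a) There is a set $\mathcal Z\subset\mathbb R^d$ of Hausdorff dimension at most $d-1$ with the following property. If $\rho\notin\mathcal Z$ and $C\in\mathcal K_L$ solves (3), then $C$ has finite order and is the unique optimal contract for all the rates in a neighborhood of $\rho$.*

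*(b) There are constants $A,\gamma>0$, independent of $N$, such that for all $h,q\ge1$*

$$\operatorname{vol}R(\{C\in\mathcal K_L:h(C)>h\})\le Ae^{-\gamma h},\tag{5}$$

$$\operatorname{vol}R(\{C\in\mathcal K_L:q(C)>q\})\le A\exp\big(-\gamma q^{1/(d-1)}\big).\tag{6}$$

By Part (a), the rationality assumption of Nadarajah and Secomandi (2014, Assumption 4.2) holds at optimal contracts in $\mathcal K_L$ for almost all rates, even with an infinite horizon. The function $v$ has a kink in every direction at these contracts, however smooth the price distribution is. The gain from one more unit of a capacity is thus strictly smaller than the loss from one less, and small tariff changes leave the contract unchanged.

Part (b) has a computational implication. Suppose that the rates are drawn from a bounded density. On the event that the optimal contract lies in $\mathcal K_L$, each moment of the size of the exact inventory grid is then bounded independently of the horizon.

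## 5 Hub Networks

A *hub network* has $d$ markets, with at least one supply market and at least one demand market. Each supply market is a contracted arc from O to ST, and each demand market is a contracted arc from ST to O. There are no other arcs. Transport trades pass through the hub from a supply market to a demand market and compete with storage trades for every capacity. In §5.1 we use these networks to show that (5) and (6) are tight. In §5.2 we show that Assumption 4.2 cannot be omitted.

### 5.1 Tightness of the Bounds

**Proposition 5.1.** *Consider a hub network with $N=\infty$, $\delta<1$, and $L\ge4$. Suppose that $F_i=s_i$ and that $s_0,s_1,\dots$ are i.i.d. in $(0,\infty)^d$, with finite mean and full support. There is a constant $\gamma'>0$, which also depends on the price distribution, such that:*

*(a) Each $C\in[1/L,1/3]^d$ of finite order satisfies $\operatorname{vol}R(C)\ge e^{-\gamma'h(C)}$.*

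*(b) For all $q\ge1$, $\operatorname{vol}R(\{C\in\mathcal K_L:q(C)>q\})\ge\exp(-\gamma'q^{1/(d-1)})$.*

In this setting, Propositions 4.5 and 5.1 show that a contract in $[1/L,1/3]^d$ is chosen on a set of positive volume if and only if it has the form given in Lemma 3.1. As the order grows, the logarithm of this volume is $-\Theta(h(C))$. Such contracts are dense, as one sees by taking $q$ large and two entries of $J$ to be distinct primes. The demand for capacity is thus a complete devil's staircase in $d$ dimensions.

### 5.2 Role of Discounting and Gluts

**Proposition 5.2.** *Consider the hub network with $d=2$ and $\delta=1$. There are a process with prices in $\{1,2\}$ and a nonempty open set $\mathcal O$ of rates such that, for almost every $\rho\in\mathcal O$, the optimal contracts converge as $N\to\infty$ to an interior point of $\mathcal K_5$ with an irrational entry. In particular, their lot sizes tend to zero, and (6) cannot hold uniformly in $N$.*

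Lemma 4.1 applies to this example at every finite horizon. Polyhedrality alone therefore does not imply Proposition 4.5.

## 6 Conclusions

We study the choice of flow capacities on a network with one storage asset. Under discounting or recurring gluts, optimal contracts in any fixed positive range have a lot size for almost all reservation rates. Fine lot sizes are rare, uniformly in the horizon, and the exponent in our bound is the best possible. The commensurability used to discretize merchant trading models can thus be a consequence of optimal contracting.

Our constants are conservative, and we have not calibrated them to market data. Our analysis uses discrete trading periods and monetized in-kind losses. Further research could consider losses that physically reduce the flows, or networks with several storage assets (Nadarajah and Secomandi 2018).

## Appendix

### A Auxiliary Results

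We use flow decomposition and spanning tree bases (Ahuja et al. 1993, Chapters 3 and 11). A feasible flow decomposes into directed cycles and directed paths between O and ST. Each of these includes a contracted arc, so no arc carries more than $\sum_eC_e$. For $C\in[0,L+1]^d$, every feasible stage $i$ reward is therefore at most $B_i$ in absolute value, where $B_i$ is a constant multiple of $1+\|s_i\|$.

The feasible net withdrawals form an interval that contains 0. This interval contains $[-1/L,1/L]$ when all the capacities are at least $1/L$.

**Lemma A.1.** *(a) The slopes of $r(\cdot,s;C)$ lie in $[\underline\pi(s),\bar\pi(s)]$.*

*(b) Consider the hyperplanes $a=\sigma\cdot C$ and $\sigma'\cdot C=0$, with $\sigma,\sigma'\in\{-1,0,1\}^d$ and $\sigma'\ne0$. On each open cell that they define, $r(\cdot,s;\cdot)$ is either affine or identically $-\infty$.*

**Proof.** (a) Let $x$ and $x'$ be optimal flows for $a<a'$. Decompose $x'-x$ conformally into cycles and simple paths from ST to O, with arcs traversed in either direction. Let $w$ be the sum of the path flows, whose total amount is $a'-a$. The flow $x+w$ is feasible for $a'$, and $x'-w$ is feasible for $a$. Hence $r(a',s;C)-r(a,s;C)$ equals the cash flow of $w$. The last arc of each path is a sale or a reversed purchase, and contributes some $s^m$ per unit. The other arcs contribute at most $\bar c(s)$ in absolute value.

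(b) If the problem is feasible at some point of the cell, take an optimal spanning tree basis there. Each nontree arc carries zero or its capacity. Each tree arc carries $0$ or $\pm a$, plus a signed sum of the capacities of distinct nontree arcs. The primal feasibility conditions thus have the form $\epsilon a+\sigma\cdot C\ge0$, with all coefficients in $\{-1,0,1\}$, and so hold throughout the cell. Dual feasibility does not depend on $(a,C)$. The basis therefore remains optimal. □

**Lemma A.2.** *Let $N<\infty$ and let all the capacities be at least $1/L$.*

*(a) If $i+L\le N-1$, the slopes of $W_i(\cdot,F_i;C)$ are at least the right hand side of (4).*

*(b) The slopes of $W_i(\cdot,F_i;C)$ are at most $\mathbb E[\sum_{l\ge1}\delta^l\bar\pi(s_{i+l})\mid F_i]$.*

**Proof.** (a) Define $\mu_{i,j}:=\mathbb E[\min_{1\le l\le j}\delta^l\underline\pi(s_{i+l})\mid F_i]$. We show by induction on $j\le L$ that, if $i+j\le N-1$, the right derivative of $W_i$ at each $y<j/L$ is at least $\mu_{i,j}$.

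Let $z$ be an optimal next inventory from $y$ in stage $i+1$. If $y-z<1/L$, a small extra amount of inventory can be withdrawn at once, so the right derivative of $V_{i+1}$ at $y$ is at least $\underline\pi(s_{i+1})$. This case always occurs when $j=1$. Otherwise $z<(j-1)/L$. The extra amount can then be kept, so the derivative is at least $\mu_{i+1,j-1}$. The induction closes because Jensen's inequality gives

$$\delta\,\mathbb E[\min\{\underline\pi(s_{i+1}),\mu_{i+1,j-1}\}\mid F_i]\ge\mu_{i,j}.$$

(b) Let $z$ be optimal from $y>0$ in stage $i+1$. A small reduction of $y$ can be absorbed by reducing $z$ if $z>0$, and by reducing the withdrawal if $z=0$. The left derivative of $V_{i+1}$ is thus at most the larger of $\bar\pi(s_{i+1})$ and the largest slope of $W_{i+1}$. Since $\bar\pi\ge0$, the claim follows by backward induction. □

### B Proofs

**Proof of Lemma 3.1.** Suppose that $h:=h(C)$ is finite. Then $\Lambda C=b$ for some $b\in\{0,1\}^d$ and some nonsingular integer matrix $\Lambda$ with entries at most $h$ in absolute value. Thus $C$ is rational, and we can write $C=GJ$ with $G>0$ and $J$ an integer vector with greatest common divisor 1. Since $b\ne0$, some resonance satisfies $G(k\cdot J)=1$. Hence $G=1/q$ for a positive integer $q$, and $q(C)=q$.

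Let $\Lambda_1$ be $\Lambda$ with its first column replaced by $b$. By Cramer's rule, $(\det\Lambda)C$ is an integer vector and

$$q\le|\det\Lambda|=|\det\Lambda_1|/C_1\le d!\,h^{d-1}L.$$

Conversely, let $C=J/q$ be as stated. There are $d-1$ independent integer vectors orthogonal to $J$, and by Bézout's identity there is an integer vector $k$ with $k\cdot J=q$. These resonances span $\mathbb R^d$. □

**Proof of Lemma 4.1.** Let $\mathcal H_n$ consist of $\mathcal A_{2n}$ and the hyperplanes $y=b+k\cdot C$ with $b\in\{0,1\}$, $k\in\mathbb Z^d$, and $\|k\|\le n$. We show by induction on $n=N-i$ that $V_i$ is affine in $(y,C)$ on each closed cell of $\mathcal H_n$ in $[0,1]\times\mathbb R_+^d$. This is clear for $n=0$.

Let $n\ge1$. Expectations preserve affinity on a fixed cell, so $W_i$ is affine on the cells of $\mathcal H_{n-1}$. Hence $V_i$ is polyhedral and continuous, and it suffices to consider an open cell $Q$ of $\mathcal H_n$. Consider the following affine functions of $(y,C)$:

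$$y-\sigma\cdot C\quad(\sigma\in\{-1,0,1\}^d),\qquad b+k\cdot C\quad(b\in\{0,1\},\ \|k\|\le n-1).$$

Two distinct ones can agree only on a hyperplane of $\mathcal H_n$. They thus have a fixed strict order $\ell_1<\ell_2<\cdots$ on $Q$. The constants 0 and 1 are among them.

Each set $\{(y,C,z):(y,C)\in Q,\ \ell_j<z<\ell_{j+1}\}$ with $z$ between 0 and 1 is convex. On this set, $(y-z,C)$ stays in one cell of Lemma A.1(b) and $(z,C)$ stays in one cell of $\mathcal H_{n-1}$. The objective of (1) is therefore either $-\infty$ or affine on it, and in the latter case its slope in $z$ is constant. The feasible values of $z$ form a nondegenerate closed interval, on which the objective is continuous and concave. The same function $\ell_j$ is thus a maximizer throughout $Q$, and $V_i$ is affine on $Q$.

Finally, let $P$ be an open cell of $\mathcal A_{2n}$. For $C\in P$ and sufficiently small $y>0$, the side of each hyperplane of $\mathcal H_n$ on which $(y,C)$ lies does not depend on $C$. Hence $\{0\}\times P$ lies in one closed cell of $\mathcal H_n$. □

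**Proof of Lemma 4.3.** In the i.i.d. case gluts are independent events of some probability $p>0$. A window of $n$ stages thus fails with probability at most $(1-p^L)^{\lfloor n/L\rfloor}$.

In the autoregressive case the second moments are finite and constant, and we use a standard drift argument. Let $X_i$ be the centered vector of log prices. By stability there are $T\ge L$ and $\beta>0$ such that $\mathbb E[\|X_T\|\mid X_0=x]\le\|x\|/2+\beta$. Let $\mathcal E$ be the event that stages $1,\dots,L$ are not all gluts. The glut states have positive Lebesgue measure, so $1-\mathbb P(\mathcal E\mid X_0=x)$ is positive and continuous in $x$. It is thus at least some $p>0$ when $\|x\|\le4\beta$.

Set $\Phi(x):=1+p\|x\|/(6\beta)$. The quantity $\mathbb E[\Phi(X_T)1_{\mathcal E}\mid X_0=x]$ is at most $1-p/2$ if $\|x\|\le4\beta$, and at most $1+p\|x\|/(8\beta)$ otherwise. It is therefore at most $\theta_1\Phi(x)$ for all $x$ and some $\theta_1<1$. Iterating over consecutive blocks of $T$ stages and using stationarity gives the claim. □

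**Proof of Lemma 4.4.** Let $C\in[1/L,L+1]^d$ and $n:=\lfloor h/2\rfloor$. We take $N$ finite. The case $N=\infty$ with $\delta<1$ follows by passing to the limit in the functions constructed below.

Let $U(t,u)$ be the optimal expected value, discounted to stage 0, of trading in stages $t,\dots,u-1$ from an empty storage asset. By Lemma 4.1 it is a $2(u-t)$-simple function of $C$.

Under Assumption 4.2(a), take $v_h:=U(0,\min\{n,N\})/\Delta$. The error is at most $\sum_{n\le i<N}\delta^i\mathbb E[B_i]/\Delta\le\delta^n\sup_i\mathbb E[B_i]$.

Now suppose that Assumption 4.2(b) holds. If $n\le L+1$ we take $v_h:=0$, which suffices because $|v|\le\sup_i\mathbb E[B_i]$. Otherwise let $u_t:=\min\{t+n,N\}$ and compare

$$v=\frac1\Delta\sum_{t<N}[U(t,N)-U(t+1,N)]\quad\text{and}\quad v_h:=\frac1\Delta\sum_{t<N}[U(t,u_t)-U(t+1,u_t)].$$

The function $v_h$ is $h$-simple. Fix $t$ with $u:=t+n<N$. We show that, for both orderings $(t_1,t_2)$ of $t$ and $t+1$,

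$$U(t_1,N)+U(t_2,u)\le U(t_1,u)+U(t_2,N)+2L\delta^t\big(A_0\theta_0^{\,n-L-1}\sup_i\mathbb E[B_i^2]\big)^{1/2}.\tag{7}$$

The $t$-th terms of the two sums then differ by at most the last term of (7). Summing over $t$ and dividing by $\Delta$ proves the lemma.

Let $y^1$ and $y^2$ be optimal inventory processes for $U(t_1,N)$ and $U(t_2,u)$, and let $t':=u-L$.

*The processes meet with high probability.* In a glut stage $i\in\{t+1,\dots,t'-1\}$, Lemmas A.1(a) and A.2(a) imply that the objective of (1) strictly increases in $z$ on its feasible interval, in both problems. Hence each process satisfies $y_{i+1}\ge\min\{1,y_i+1/L\}$, and after $L$ consecutive gluts both equal 1. Let $\mathcal E$ be the event that the processes differ at all the times $t+1,\dots,t'$. It follows that $\mathbb P(\mathcal E)\le A_0\theta_0^{\,n-L-1}$.

*Otherwise they can be made to meet.* On $\mathcal E$ we modify $y^2$ from stage $t'$ onward. Suppose that $y^2_i<y^1_i$.

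- If $y^1_{i+1}\le y^2_i+1/L$, move to $y^1_{i+1}$. This is feasible because the required net withdrawal lies between $-1/L$ and $y^1_i-y^1_{i+1}$.
- If not, inject $1/L$, which keeps $y^2$ strictly below $y^1$.

The second case cannot occur $L$ times in succession, because $y^1\le1$. The construction when $y^2_i>y^1_i$ is symmetric. The processes thus meet by time $u$, after which $y^2$ copies $y^1$. The modified process is nonanticipating. By the Cauchy–Schwarz inequality, the modification loses at most the last term of (7).

*Exchange.* Exchange the continuations of the two processes at the first time, from $t+1$ onward, at which they agree. The resulting policies are nonanticipating and feasible for $U(t_1,u)$ and $U(t_2,N)$. Their total reward is unchanged, which proves (7). □

**Proof of Proposition 4.5.** If $C\in\mathcal K_L$ and $\rho\in R(C)$, then $\rho\ge0$ because $v$ is nondecreasing. Comparing $C$ with the zero contract gives $\rho\cdot C\le v(C)\le\sup_i\mathbb E[B_i]$. Hence $R(\mathcal K_L)$ lies in a cube $\Omega$ that does not depend on $N$.

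*Candidate contracts.* Let $\mathcal K':=[1/L,L+1]^d$. For $j\ge L$, let $S_j$ be the set of points of $\mathcal K'$ that are the unique solution of $d$ equations chosen from $\mathcal A_j$ and the equations $C_e=L+1$. The lower facets $LC_e=1$ belong to $\mathcal A_j$. We have the following properties.

- The set $S_j$ contains all the vertices of the polytopes into which $\mathcal A_j$ divides $\mathcal K'$, and $S_j\subset S_{j+1}$.
- Each point of $S_j\cap\mathcal K_L$ has order at most $j$.
- It holds that $|S_j|\le(2(2j+1)^d+d)^d$.
- By Cramer's rule the entries of these points have denominators at most $d!j^d$. Distinct points of $S_j$ are thus at distance at least $(d!j^d)^{-2}$.

*Near ties.* Let $\varepsilon_j:=A_1\theta^j$ and $f(C):=v(C)-\rho\cdot C$. Let $Z_j$ be the set of $\rho\in\Omega$ for which two distinct points of $S_{j+1}$ have values of $f$ within $2j\varepsilon_j$ of each other. This set is covered by at most $|S_{j+1}|^2$ slabs, each of width

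$$\eta_j:=4j\varepsilon_j\big(d!(j+1)^d\big)^2.$$

*Absence of near ties implies low order.* Let $h\ge L$ be an integer, $C\in\mathcal K_L$, and $\rho\in R(C)\setminus\bigcup_{j\ge h}Z_j$. For $j\ge h$, let $w_j$ be the unique maximizer of $f$ on $S_{j+1}$. Write $C=\sum_w\lambda_ww$ as a convex combination of vertices $w\in S_j$ of a polytope on which $v_j$ is affine, and set $\lambda_w:=0$ for all other points. The optimality of $C$, Lemma 4.4, and $\rho\notin Z_j$ give, in turn,

$$f(w_j)\le f(C)\le\sum_w\lambda_wf(w)+2\varepsilon_j\le f(w_j)-2j\varepsilon_j(1-\lambda_{w_j})+2\varepsilon_j.$$

Hence $\lambda_{w_j}\ge1-1/j>0$. It follows that $w_j\in S_j$ and $\|C-w_j\|\le(L+1)/j$. For $j>h$, the first of these facts gives $w_j=w_{j-1}$. Letting $j\to\infty$ in the second gives $C=w_h\in S_h$. Thus $h(C)\le h$.

*Part (b).* For integer $h\ge L$, the set in (5) lies in $\bigcup_{j\ge h}Z_j$. Its volume is at most a constant multiple of $\sum_{j\ge h}|S_{j+1}|^2\eta_j$. Each term is at most a polynomial in $j$ times $\theta^j$, which gives (5). Enlarging $A$ covers the remaining values of $h$. Lemma 3.1 then gives (6), after adjusting the constants.

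*Part (a).* Let $\mathcal Z_0$ be the set of rates for which some contract of infinite order in $\mathcal K_L$ is optimal. It lies in $\bigcup_{j\ge h}Z_j$ for every $h\ge L$. For large $j$, the set $Z_j$ is covered by $O(|S_{j+1}|^2\eta_j^{1-d})$ balls of diameter $\eta_j$. For each $\epsilon>0$ the series $\sum_j|S_{j+1}|^2\eta_j^\epsilon$ converges. Hence $\mathcal Z_0$ has zero $(d-1+\epsilon)$-dimensional Hausdorff measure.

Let $\mathcal Z$ be the union of $\mathcal Z_0$ and the boundaries of the countably many convex sets $R(C)$ with $C\in\mathcal K_L$ of finite order. Its dimension is at most $d-1$. If $\rho\in R(C)\setminus\mathcal Z$ with $C\in\mathcal K_L$, then $C$ has finite order and $\rho$ is interior to $R(C)$. At an interior point no other contract $C'$ is optimal, because a small change of the rates in the direction $C-C'$ would make $C'$ strictly better than $C$. □

**Proof of Proposition 5.1.** The value and continuation functions are stationary. We write them as $V(y,s;C)$ and $W(y;C)=\delta\mathbb E[V(y,s;C)]$, so that $v(C)=(1-\delta)W(0;C)/\delta$. Apply Lemma A.2 with $2L$ in place of $L$ and let $N\to\infty$. We obtain constants $0<\underline\mu\le\bar\mu<\infty$ that bound the slopes of $W(\cdot;C)$ whenever all the capacities are at least $1/(2L)$.

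Fix $C\in[1/L,1/3]^d$ of finite order $h$.

*Step 1: Prices that activate one market.* For a supply market $e$, let $\mathcal E_e$ be the event that $s^e<\underline\mu/2$, all the demand prices are below $s^e$, and all the other supply prices exceed $2\bar\mu$. On this event

$$V(y,s;C')=W(y+x;C')-s^ex,\qquad x=\min\{C'_e,1-y\},\tag{8}$$

for all $C'$ near $C$. Indeed, any sale can be profitably reduced, by storing more if storage ends below 1 and by reducing a purchase otherwise. Without sales, any purchase at another market can be profitably reduced. Buying at $e$ is profitable up to the limit.

For a demand market $e$, let $\mathcal E_e$ be the event that $s^e>2\bar\mu$, all the supply prices exceed $s^e$, and all the other demand prices are below $\underline\mu/2$. By the symmetric argument, on this event

$$V(y,s;C')=W(y-x;C')+s^ex,\qquad x=\min\{C'_e,y\}.\tag{9}$$

By full support, $p:=\min_e\mathbb P(\mathcal E_e)>0$.

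*Step 2: Resonances that can be traded.* Call a resonance *tradable* if its supply entries are positive and its demand entries are negative. We construct $d$ independent tradable resonances with $\sum_e|k_e|\le3d^3Lh$.

Take independent resonances $k^1,\dots,k^d$ of norm at most $h$, labeled so that $k^d\cdot C=1$. The integer vectors $k^j-(k^j\cdot C)k^d$, for $j<d$, have norm at most $2h$ and form a basis of the hyperplane orthogonal to $C$.

Let $\xi_e$ be the total demand capacity if $e$ is a supply market, and minus the total supply capacity otherwise. Then $\xi\cdot C=0$ and $1/L\le|\xi_e|\le d$. Expand $2dLh\,\xi$ in the basis above and round its coefficients to the nearest integers. We obtain an integer vector $k^0$ with $k^0\cdot C=0$ and $\|k^0-2dLh\,\xi\|\le(d-1)h$. Each $k^0_e$ has the sign of $\xi_e$ and exceeds $h$ in absolute value.

The resonances $k^0,k^0+k^1,\dots,k^0+k^d$ are thus tradable. They span $\mathbb R^d$ and have norm at most $2d^2Lh+dh$, so $d$ of them have the required properties.

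*Step 3: Each tradable resonance creates a kink.* Let $k$ be tradable, $n:=\sum_e|k_e|$, and $b:=k\cdot C$. Starting from 0, take $k_e$ upward steps of size $C_e$ for each supply market and $|k_e|$ downward steps of size $C_e$ for each demand market. While steps of both kinds remain, step up from levels at most $1/2$ and down from the other levels. The remaining steps then move monotonically to $b$. Since steps have size at most $1/3$, the resulting path satisfies $y_0=0$, $y_n=b$, and $0<y_j<1$ for $0<j<n$.

Fix $g\in\mathbb R^d$ with $k\cdot g\ge0$. Let $C^\pm:=C\pm\epsilon g$ and $\zeta:=\epsilon\,k\cdot g$. Let $y_j^\pm$ be the levels reached by the same sequence of steps with capacities $C^\pm$. Then $y_j$ is the average of $y_j^+$ and $y_j^-$, and $y_n^\pm=b\pm\zeta$. For small $\epsilon>0$, all the intermediate levels lie in $(0,1)$. For $j<n$ define

$$\Gamma_j:=2W(y_j;C)-W(y_j^+;C^+)-W(y_j^-;C^-).$$

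This quantity is $\delta$ times the expectation of the corresponding second difference of $V$, which is nonnegative by joint concavity. Let $e$ be the market of the step that leaves $y_j$. Restricting the expectation to $\mathcal E_e$ and using (8) or (9) gives $\Gamma_j\ge\delta p\,\Gamma_{j+1}$ for $j<n-1$.

Now let $j=n-1$. If $b=1$, then $e$ is a supply market. By (8) and concavity, the second difference of $V$ on $\mathcal E_e$ is

$$2W(1;C)-W(1;C^+)-W(1-\zeta;C^-)-s^e\zeta\ \ge\ (\underline\mu-s^e)\zeta\ \ge\ \underline\mu\zeta/2.$$

If $b=0$, then $e$ is a demand market. By (9) and concavity, this second difference is

$$2W(0;C)-W(\zeta;C^+)-W(0;C^-)+s^e\zeta\ \ge\ (s^e-\bar\mu)\zeta\ \ge\ \underline\mu\zeta/2.$$

Hence $\Gamma_0\ge(\delta p)^n\underline\mu\zeta/2$.

Set $\omega:=(1-\delta)(\delta p)^{3d^3Lh}\underline\mu/2$. Divide by $\epsilon$ and let $\epsilon\to0$. Since the directional derivative of $v$ at $C$ along $g$ is $\min_{\rho\in R(C)}\rho\cdot g$, each resonance $k$ from Step 2 satisfies

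$$\max_{\rho\in R(C)}\rho\cdot g-\min_{\rho\in R(C)}\rho\cdot g\ \ge\ \omega\,k\cdot g.$$

This inequality holds trivially when $k\cdot g<0$. Its left hand side is the support function of the compact convex set $R(C)-R(C)$. Thus $R(C)$ contains a translate of the segment from 0 to $\omega k$.

*Step 4: Volume.* By convexity, $R(C)$ contains the Minkowski average of the $d$ segments so obtained. Their integer direction vectors have determinant at least 1 in absolute value. Hence $\operatorname{vol}R(C)\ge(\omega/d)^d$, which proves Part (a).

For Part (b), let $\nu$ be an integer and set $C_j:=(1+1/\nu)^{j-1}/4$ for $j=1,\dots,d$. There is a $\nu_0\ge3$, depending only on $d$, such that $C\in[1/4,1/3]^d$ for all $\nu\ge\nu_0$. The identities $4C_1=1$ and $(\nu+1)C_j-\nu C_{j+1}=0$ give $h(C)\le\nu+1$. The integers $4\nu^{d-1}C_j=\nu^{d-j}(\nu+1)^{j-1}$ have greatest common divisor 1, so $q(C)=4\nu^{d-1}$. Choose $\nu:=\max\{\nu_0,\lceil q^{1/(d-1)}\rceil\}$, apply Part (a), and enlarge $\gamma'$. □

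**Proof of Proposition 5.2.** Let market 1 be the supply market. In each stage both markets have the same price, either 1 (low) or 2 (high). The state $F_0$ reveals one of two equally likely regimes.

- In the first regime, four low stages alternate with eight high stages.
- In the second regime, $F_0$ also reveals a number $\alpha$, uniform on $(0,1)$, and exactly $\lceil i\alpha\rceil$ of the first $i$ stages are low, for every $i$.

Consider contracts with $C_1>0$, $C_2>1/8$, and $C_1+C_2<1$. The total net withdrawal over the horizon is nonpositive. The total profit is therefore at most the net injection in low stages, and also at most the net withdrawal in high stages.

In the first regime the optimal profit is thus $\min\{4C_1,1\}$ per cycle of twelve stages, up to a bounded total error.

In the second regime it is at most $\lambda N+1$, where $\lambda:=\min\{\alpha C_1,(1-\alpha)C_2\}$. Consider buying $\lambda/\alpha$ in each low stage and selling $\lambda/(1-\alpha)$ in each high stage. The inventory after $i$ stages is

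$$\frac{\lambda(\lceil i\alpha\rceil-i\alpha)}{\alpha(1-\alpha)}\in[0,C_1+C_2].$$

This policy is therefore feasible, and it earns at least $\lambda N-3$.

Averaging over $\alpha$ and the regimes shows that $v$ converges uniformly on these contracts to

$$v_\infty(C)=\frac{\min\{4C_1,1\}}{24}+\frac{C_1C_2}{4(C_1+C_2)}.$$

Let $\mathcal O$ be the open set of rates

$$\rho_1=\frac{4x^2}{(1+4x)^2}+\beta,\qquad\rho_2=\frac1{4(1+4x)^2},\qquad x\in(1/4,1/2),\ \beta\in(0,1/6).$$

The function $\min\{4C_1,1\}/24-\beta C_1$ is maximized only at $C_1=1/4$. The second term of $v_\infty$ is concave, is strictly concave in $C_2$, and has gradient $\rho-(\beta,0)$ at $(1/4,x)$. Hence $(1/4,x)$ is the unique maximizer of $v_\infty(C)-\rho\cdot C$. By concavity and uniform convergence, problem (3) has solutions for large $N$, and they converge to this point.

The number $x$ is irrational for almost every $\rho\in\mathcal O$. For each $q$, only finitely many contracts in $\mathcal K_5$ satisfy $q(C)\le q$, so $q(C)$ diverges along these solutions. The left hand side of (6), with $L=5$, thus has limit inferior at least $\operatorname{vol}\mathcal O$ as $N\to\infty$, for every $q$. □
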